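# Unnormalized Spectral Clustering: The Exact Degree Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Unnormalized spectral clustering is known to converge if the relevant eigenvalues $\lambda$ of the limit operator lie below the range of the degree function $d$, so that $1/(d-\lambda)$ is positive and bounded. This paper shows that "bounded" can be replaced by "square integrable". The eigenvalue may then belong to the essential spectrum, and the first eigenvectors still converge entrywise and almost surely. Neither compactness of the data space nor continuity of the similarity function is needed. The new condition is also necessary, apart from one explicit degeneracy which cannot occur for Gaussian similarities on compact domains. Finally, we treat simple eigenvalues at arbitrary positions in the range of $d$. As soon as $1/(d-\lambda)$ is finite almost everywhere, some eigenvector of the graph Laplacian recovers the limit partition, and we give a rule for finding it.

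## 1 Introduction

Spectral clustering splits a sample according to the first eigenvectors of a graph Laplacian. For the result to say something about the underlying distribution, these eigenvectors should settle down as more data arrive. In this paper we ask exactly when this happens for the unnormalized Laplacian with a fixed similarity function.

The basic result is Theorem 2 of von Luxburg, Bousquet, and Belkin (2005), developed in detail in von Luxburg et al. (2008). For a continuous similarity function on a compact space, the first $r$ eigenvectors converge uniformly and almost surely, provided the first $r$ eigenvalues of the limit operator are simple and lie below the range of the degree function. This range is the essential spectrum of the limit operator. The condition makes the eigenvalues isolated, as their perturbation argument requires, and Result 3 of the 2008 paper describes it as necessary.

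The later results on fixed similarity functions which we know of also concern isolated eigenvalues. Rosasco et al. (2010), Diao et al. (2016), and Dias (2026) treat normalized Laplacians, the last for certain discontinuous kernels. Divol (2026) obtains rates for unnormalized Laplacians on general metric measure spaces, for eigenvalues up to a constant fraction of the bottom of the essential spectrum. If the bandwidth shrinks with the sample size, as in García Trillos and Slepčev (2018), the limit is a differential operator and the question is a different one.

We prove three results on eigenvalues which need not be isolated. The first replaces the gap between the eigenvalues and the degrees by an integrability condition. It keeps the conclusion of the earlier theorem and holds for all bounded measurable similarity functions. The second is a converse: in the non-degenerate case, if the condition fails, the sample eigenvector is infinitely often almost orthogonal to its intended limit. The third shows that even then, and also in the interior of the essential spectrum, an eigenvector with a possibly different index yields the correct partition.

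Several of our tools have predecessors. Operators of the form "multiplication minus integral operator" are studied in mathematical physics as Friedrichs models. There, square integrability of a quotient with denominator $d-\lambda$ distinguishes threshold eigenvalues from resonances (e.g., Albeverio et al., 2006); no sampling is involved. We use weak convergence in varying spaces in the spirit of Stummel (1970), and finite rank approximation of kernel matrices as in Koltchinskii and Giné (2000). Our main probabilistic estimate is a relative of the theorem of Hsu and Robbins (1947). The third result starts from the idea of spectral concentration (Kato, 1966, Section VIII.5).

## 2 The graph Laplacian on finite samples and its limit operator

Let $X_1,X_2,\dots$ be independent points of a space $\mathcal X$ with distribution $P$, and let $P_n$ be the empirical distribution of the first $n$. We write $Pg=\int g\,dP$. For a similarity function $s$, put
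$$d(x):=\int s(x,y)\,dP(y),\qquad d_n(x):=\int s(x,y)\,dP_n(y),\qquad m:=\operatorname{ess\,inf}d .$$
The unnormalized Laplacian, divided by $n$, is the matrix
$$A_n:=\operatorname{diag}\big(d_n(X_i)\big)-S_n,\qquad S_n:=\tfrac1n\big(s(X_i,X_j)\big)_{i,j\le n}.$$
Its eigenvalues are $0=\mu_{n,1}\le\dots\le\mu_{n,n}$. Clusters are formed by comparing the entries of an eigenvector with a threshold.

We identify a function $g$ with the vector $(g(X_i))_{i\le n}$. Products, quotients, and inequalities of vectors are meant entrywise. On $\mathbb R^n$ we use $\langle u,v\rangle_n:=P_n(uv)=\frac1n\sum_i u(i)v(i)$ and its norm $\|\cdot\|_n$; unit vectors refer to this norm. Without an index, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to the real space $L^2(P)$.

The limit operator is the self-adjoint operator on $L^2(P)$ given by
$$Ug:=dg-Sg,\qquad Sg(x):=\int s(x,y)g(y)\,dP(y).$$
An eigenvalue is *simple* if its eigenspace in $L^2(P)$ has dimension one. It need not be isolated in the spectrum. We say that *the first $r$ eigenvalues are simple* if $U$ has simple eigenvalues $\lambda_1<\dots<\lambda_r$ and no other eigenvalue below $\lambda_r$. The corresponding unit eigenfunctions are $f_1,\dots,f_r$. With a unit eigenfunction $f$ for an eigenvalue $\lambda$ we associate the function
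$$\psi_f:=S(f^2)-f\,Sf .$$
It has mean $\lambda$, and it will describe the influence of a single sample point on the eigenvalue.

## 3 Limit results

Our *general assumptions*, in force throughout, are that the $\sigma$-algebra of $\mathcal X$ is countably generated and that $s$ is measurable, symmetric, non-negative, and bounded. By rescaling we take $s\le1$. Then $\psi_f\in L^2(P)$.

**Theorem 1 (Convergence under square integrability)** *Suppose that the first $r$ eigenvalues of $U$ are simple and that*
$$d>\lambda_r\ \text{ a.e.}\qquad\text{and}\qquad\int\frac{dP(x)}{(d(x)-\lambda_r)^2}<\infty. \tag{C}$$
*Then almost surely the first $r$ eigenvalues of $A_n$ are simple for large $n$. For each $k\le r$, almost surely $\mu_{n,k}\to\lambda_k$, and the unit eigenvectors $v_{n,k}$, with suitable signs, satisfy*
$$\max_{i\le n}\frac{|v_{n,k}(i)-f_k(X_i)|}{1+|f_k(X_i)|}\longrightarrow0. \tag{1}$$
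*In particular, for every threshold $b$ and every $\varepsilon>0$, the partitions given by $v_{n,k}$ and by $f_k$ eventually agree at all sample points with $|f_k(X_i)-b|\ge\varepsilon$. Moreover, $\sqrt n(\mu_{n,k}-\lambda_k)$ converges in distribution to $N(0,\operatorname{Var}_P\psi_{f_k})$.*

For bounded $f_k$, statement (1) is uniform convergence on the sample. If $\lambda_r<m$, then (C) holds trivially, and the eigenfunctions $f_k=Sf_k/(d-\lambda_k)$ are bounded, and continuous if $s$ is. So Theorem 1 contains the theorem of von Luxburg et al. (2005).

In addition it covers $\lambda_r=m$, where no spectral gap is available. There (C) can come for free. If $\mathcal X=\operatorname{supp}P$ is compact, $s$ is continuous, and $Sf_r$ vanishes at no minimizer of $d$, then $(d-m)^{-1}\le C|f_r|$ near the minimizers, and (C) follows from $f_r\in L^2(P)$.

The exponent 2 has an intuitive explanation. Eigenvalues and degrees fluctuate on the scale $n^{-1/2}$. Hence the degree of the $n$-th point can drop below the $r$-th eigenvalue when $d(X_n)-\lambda_r\le n^{-1/2}$. By the Borel–Cantelli lemmas, this inequality holds only finitely often exactly when (C) is satisfied. The next theorem confirms that this mechanism destroys convergence.

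**Theorem 2 (Necessity of the condition)** *Suppose that the first $r$ eigenvalues of $U$ are simple and that (C) fails. In the case $\lambda_r=m$, suppose also that for some $\eta>0$,*
$$\operatorname{Var}_P\big(\psi_{f_r}-s(x,\cdot)\big)\ge\eta\quad\text{for a.e. }x\text{ with }d(x)\le m+\eta. \tag{N}$$
*Let $\alpha_n$ be the maximum of $\langle v,f_r\rangle_n$ over all unit eigenvectors $v$ for $\mu_{n,r}$. Then $\liminf_n\alpha_n=0$ almost surely.*

*Assumption (N) is automatic if $s(x,y)=\exp(-|x-y|^2/\sigma^2)$ and the support of $P$ is a compact subset of $\mathbb R^p$ with non-empty interior.*

Since (1) implies $\alpha_n\to1$, condition (C) is necessary and sufficient in these situations. For continuous $s$ on a compact space $\mathcal X=\operatorname{supp}P$, assumption (N) excludes only the exact identity $s(x_0,\cdot)=\psi_{f_r}$ at a minimizer $x_0$ of $d$. An example in Section 4 shows that it cannot be omitted.

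Theorem 2 concerns the eigenvector with index $r$. If we let the index vary and tolerate a vanishing fraction of bad entries, almost nothing remains of the degree condition.

**Theorem 3 (Eigenvalues anywhere in the spectrum)** *Let $\lambda$ be any simple eigenvalue of $U$, with unit eigenfunction $f$, and suppose that $P(d=\lambda)=0$.*

1. *Almost surely there are eigenvectors $u_n$ of $A_n$, not necessarily of norm one, whose eigenvalues tend to $\lambda$ and which satisfy*
$$\tfrac1n\#\{i\le n:\ |u_n(i)-f(X_i)|>\varepsilon\}\to0\quad\text{for all }\varepsilon>0. \tag{2}$$
*Hence, if $P(f=0)=0$, the sign partitions of $u_n$ and $f$ agree on all but $o(n)$ sample points.*

2. *Let $I$ be a compact interval which has $\lambda$ in its interior and contains no other eigenvalue of $U$. Let $(v_j)$ be an orthonormal eigenbasis of $A_n$ with eigenvalues $\mu_{n,j}$, and let $\Pi_j$ be the orthogonal projection onto $\operatorname{span}\{v_l:|\mu_{n,l}-\mu_{n,j}|\le n^{-1/4}\}$. Then for large $n$ one can take $u_n$ to be a multiple of any $v_j$ which maximizes*
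$$\sigma_j:=\|\Pi_jS_n^2v_j\|_n\,/\,\|S_nv_j\|_n$$
*subject to $\mu_{n,j}\in I$, where $0/0:=0$.*

The interval $I$ may lie entirely in the essential spectrum. Once $I$ is given, the rule in part 2 uses only the sample, and the unknown scalar factor does not affect the sign partition.

## 4 Mathematical details

Step 1 shows that the sampling error at each point is small compared with the distance of its degree from the eigenvalue. Step 2 provides weak limits of eigenvectors, and Step 3 turns them into entrywise limits. Step 4 gives a first order expansion of the eigenvalues. The theorems are proved in Steps 5 to 7, after which we give examples.

We often use two elementary facts. First, $|S_nu|\le P_n|u|\le\|u\|_n$ and $|Sg|\le\|g\|$. Second, $\max_{i\le n}|c(X_i)|=o(n)$ a.s. for every integrable $c$.

**Step 1: Sampling errors at the sample points.**

For $b\in L^2(P)$ let $\zeta_n^b(x):=(P_n-P)\big(s(x,\cdot)b\big)$. We call a measurable function $a$ *admissible* if $Pa^{-2}<\infty$, and then write $\delta_n:=\min_{i\le n}|a(X_i)|$.

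**Proposition 4 (Relative fluctuations)** *Let $b\in L^2(P)$, let $c\ge0$ be integrable, and let $a$ be admissible. Then almost surely $\zeta_n=\zeta_n^b$ satisfies*
$$P_n(c\,\zeta_n^4)=o(1/n),\qquad P_n(c\,\zeta_n^4)=o(\delta_n^4),\qquad\max_{i\le n}\Big|\frac{\zeta_n(X_i)}{a(X_i)}\Big|\to0 .$$

*Proof.* Assume $\|b\|\le1$, and let $N$ run through the powers of two. Put $b_N:=b\,1\{b^2\le N\}$ and $c_N:=\min(c,N)$. Almost surely, for large $N$ these agree with $b$ and $c$ at $X_1,\dots,X_N$. Also $|Sb-Sb_N|\le N^{-1/2}$ everywhere. For $i,j\le N$ define
$$W_{ij}:=N^{-1/2}\max_{n\le N}\Big|\sum_{l\le n,\ l\notin\{i,j\}}\big(s(X_j,X_l)b_N(X_l)-Sb_N(X_j)\big)\Big| .$$
Given $X_i$ and $X_j$, the summands are independent and centered, have variance at most 1, and are bounded by $2\sqrt N$. The full sum therefore has fourth moment at most $3N^2+4N^2$. Doob's inequality gives $E[W_{ij}^4\mid X_i,X_j]\le7(4/3)^4$.

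Let $V_{ij}:=2W_{ij}+9$. We restore the at most two omitted terms and undo the truncation. This shows that almost surely, for large $N$,
$$|\zeta_n(X_j)|\le N^{-1/2}V_{ij}\qquad(N/2<n\le N,\ \ i,j\le n).$$
Put $Y_{N,i}:=V_{ii}^4+\frac2N\sum_{j\le N}c_N(X_j)V_{ij}^4$. For the same $n$ and $i$,
$$\zeta_n(X_i)^4+P_n(c\,\zeta_n^4)\le Y_{N,i}/N^2. \tag{3}$$
Since $c_N(X_i)\le N$ and $Pc<\infty$, we have $E[Y_{N,i}\mid X_i]\le C$ for a constant $C$ independent of $N$ and $i$.

Fix $\varepsilon>0$. By Markov's inequality, $\sum_N\Pr(Y_{N,1}>\varepsilon N)<\infty$. With (3) and the Borel–Cantelli lemma this gives the first claim. Next, the dyadic sum $\sum_N\min(N,y^2/N)$ is at most $4y$ for all $y>0$. The conditional Markov inequality thus yields
$$\sum_N\sum_{i\le N}\Pr\big(Y_{N,i}>\varepsilon N^2a(X_i)^4\big)\le\int\sum_N\min\Big(N,\frac{C}{\varepsilon Na^4}\Big)dP\le4\sqrt{C/\varepsilon}\;Pa^{-2}<\infty .$$
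So almost surely, for large $n$, the left side of (3) is at most $\varepsilon a(X_i)^4$ for all $i\le n$. This is the third claim. Choosing $i$ with $|a(X_i)|=\delta_n$ gives the second. □

For $g\in L^2(P)$ define the vector $R_ng:=A_ng-Ug$. We have $\zeta_n^{\mathbf 1}=d_n-d$ and $R_ng=g\,\zeta_n^{\mathbf 1}-\zeta_n^g$. By Cauchy–Schwarz,
$$\|R_ng\|_n\le\big(P_n(g^2)\,P_n(g^2(\zeta_n^{\mathbf 1})^4)\big)^{1/4}+\big(P_n((\zeta_n^g)^4)\big)^{1/4}.$$
Proposition 4 with $a=1$ therefore gives, almost surely,
$$\max_{i\le n}|d_n-d|(X_i)\to0,\qquad\|R_ng\|_n=o(n^{-1/4}). \tag{4}$$
For any admissible $a$ it gives, almost surely,
$$\max_{i\le n}\frac{|d_n-d|}{|a|}(X_i)\to0,\qquad\max_{i\le n}\frac{|R_ng|}{|a|(1+|g|)}(X_i)\to0,\qquad\|R_ng\|_n=o(\delta_n). \tag{5}$$

**Step 2: Weak limits of vectors.**

Expand the Hilbert–Schmidt kernel as $s(x,y)=\sum_k\tau_k\phi_k(x)\phi_k(y)$ in $L^2(P\otimes P)$, with $\tau_k\neq0$ and orthonormal $\phi_k$. We choose the bounded versions $\phi_k=S\phi_k/\tau_k$.

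Fix a countable set $\mathcal G$ of everywhere defined functions which is dense in $L^2(P)$ and closed under $U$, $S$, and rational linear combinations. We let it contain all $\phi_k$. For each of the countably many simple eigenvalues of $U$, we also include the unit eigenfunction $f$, the function $\operatorname{sgn}f$, and an orthonormal basis beginning with $f$. Almost surely, $\langle g,h\rangle_n\to\langle g,h\rangle$ and (4) hold for all $g,h$ in the real span of $\mathcal G$.

For $u_n\in\mathbb R^n$ and $u\in L^2(P)$, we write $u_n\rightharpoonup u$ if $\|u_n\|_n$ is bounded and $\langle u_n,g\rangle_n\to\langle u,g\rangle$ for all $g\in\mathcal G$. Here and below, $n$ may run through a subsequence. We denote by $g\otimes h$ the map $u\mapsto\langle h,u\rangle_n\,g$.

**Proposition 5 (Weak limits)** *Almost surely the following statements hold, simultaneously for all sequences.*

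1. *Every bounded sequence has a weakly convergent subsequence.*
2. *If $u_n\rightharpoonup u$ and $\|(A_n-\mu)u_n\|_n\to0$, then $Uu=\mu u$.*
3. *For every $J$, $\ \|S_n-\sum_{k\le J}\tau_k\,\phi_k\otimes\phi_k\|_{HS}\to\varepsilon_J:=(\sum_{k>J}\tau_k^2)^{1/2}$. Consequently, $u_n\rightharpoonup0$ implies $\|S_nu_n\|_n\to0$.*

*Proof.* By a diagonal argument, $\langle u_n,g\rangle_n$ converges along a subsequence for all $g\in\mathcal G$. The limit is rationally linear in $g$ and bounded by $C\|g\|$, so it is represented by some $u\in L^2(P)$. This proves part 1.

For part 2, the symmetry of $A_n$ and (4) give $\langle u,(U-\mu)g\rangle=\lim\langle(A_n-\mu)u_n,g\rangle_n=0$ for all $g\in\mathcal G$.

The squared norm in part 3 is the average of the bounded function $(s(x,y)-\sum_{k\le J}\tau_k\phi_k(x)\phi_k(y))^2$ over all pairs of sample points. It tends to $\varepsilon_J^2$ by the strong law for U-statistics. If $u_n\rightharpoonup0$, it follows that $\limsup\|S_nu_n\|_n\le\varepsilon_J\sup_n\|u_n\|_n$ for every $J$. □

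**Step 3: Convergence of a single eigenvector.**

A weak limit of unit eigenvectors could be zero, because their mass might concentrate on a few points. Admissibility prevents this. For admissible $a$, almost surely all sequences $e_n\in\mathbb R^n$ satisfy
$$|ae_n|\le C\ \text{ and }\ \|ae_n\|_n\to0\quad\Longrightarrow\quad\|e_n\|_n\to0. \tag{6}$$
Indeed, $\|e_n\|_n^2\le T^2\|ae_n\|_n^2+C^2P_n(a^{-2}1\{|a|<1/T\})$ for each $T\in\mathbb N$. Let first $n$ and then $T$ tend to infinity.

**Proposition 6 (No loss of mass)** *For admissible $a$ the following holds almost surely. Let $u_n$ be unit eigenvectors of $A_n$ with eigenvalues $\mu_n\to\lambda$. Suppose that $|d_n-\mu_n|\ge|a|/2$ on the sample and that $\dim\ker(U-\lambda)\le1$. Then $\lambda$ is an eigenvalue of $U$, and its unit eigenfunction $f$ satisfies $\min_\pm\|u_n\pm f\|_n\to0$.*

*Proof.* Put $f:=0$ if $\lambda$ is not an eigenvalue. By Proposition 5, every subsequence has a further subsequence with $u_n\rightharpoonup cf$ and $|c|\le1$. Then $e_n:=u_n-cf\rightharpoonup0$, so $\|S_ne_n\|_n\to0$. By (4), also $\|(A_n-\mu_n)e_n\|_n\to0$. Hence
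$$\|ae_n\|_n\le2\|(d_n-\mu_n)e_n\|_n\to0 .$$
The eigenvalue equation gives $|au_n|\le2|S_nu_n|\le2$. Passing to the limit in the hypothesis shows that $|a|\le2|d-\lambda|$ at each sample point, so $|af|\le2|Sf|\le2$ there. Now (6) yields $\|e_n\|_n\to0$. In particular $\|cf\|=1$. □

The next proposition makes no assumption on the position of $\lambda$.

**Proposition 7 (Entrywise convergence)** *Let $\lambda$ be a simple eigenvalue with unit eigenfunction $f$, and suppose that $a:=d-\lambda$ is admissible. Let $\mu_n$ be an eigenvalue of $A_n$ closest to $\lambda$. Then almost surely $\mu_n-\lambda=o(\delta_n)$, the eigenvalue $\mu_n$ is eventually simple, and its unit eigenvector converges to $f$ in the sense of (1).*

*Proof.* As $A_n$ is symmetric and $(A_n-\lambda)f=R_nf$, we get from (5)
$$|\mu_n-\lambda|\le\|R_nf\|_n/\|f\|_n=o(\delta_n).$$
Again by (5), $a_n:=d_n-\mu_n$ eventually satisfies $|a_n|\ge|a|/2$ on the sample. By Proposition 6, any unit eigenvectors $v_n$ for $\mu_n$ satisfy $\|v_n-f\|_n\to0$ after a choice of signs. Two orthogonal vectors cannot both be close to $f$, so $\mu_n$ is eventually simple.

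Let $\chi:=\operatorname{sgn}f$ and $t_n:=\langle f,\chi\rangle_n/\langle v_n,\chi\rangle_n$, so that $t_n\to1$. The error $e_n:=t_nv_n-f$ is orthogonal to $\chi$ and satisfies
$$a_ne_n=S_ne_n+\rho_n,\qquad\rho_n:=(\mu_n-\lambda)f-R_nf. \tag{7}$$
By Cauchy–Schwarz, $P_n|\rho_n/a_n|\le2\|1/a\|_n\|\rho_n\|_n=o(\delta_n)$.

We claim that $\ell_n:=P_n|e_n|$ is also $o(\delta_n)$. Otherwise $\ell_n\ge c\,\delta_n$ along a subsequence, for some $c>0$. Along this subsequence put $h_n:=S_ne_n/(\ell_na_n)$. Then $|ah_n|\le2$, so $\|h_n\|_n$ is bounded. By (7), $P_n|h_n-e_n/\ell_n|\to0$. It follows that $P_n|h_n|\to1$, that $\langle h_n,\chi\rangle_n\to0$, and that
$$(A_n-\mu_n)h_n=a_nh_n-S_nh_n=S_n(e_n/\ell_n-h_n)\to0\quad\text{uniformly}. \tag{8}$$
By Proposition 5, every weak limit point of $h_n$ is a multiple of $f$ orthogonal to $\chi$, and hence is zero. Thus $\|S_nh_n\|_n\to0$, and (8) gives $\|ah_n\|_n\to0$. By (6), $\|h_n\|_n\to0$. This contradicts $P_n|h_n|\to1$ and proves the claim.

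Returning to (7) and using (5), we obtain, uniformly over the sample,
$$|e_n|\le\frac{2\ell_n}{\delta_n}+\frac{2|\mu_n-\lambda|}{\delta_n}|f|+\frac{2|R_nf|}{|a|}\le o(1)\,(1+|f|).$$
Since $t_n\to1$, the same bound holds for $v_n-f$. □

**Step 4: First order expansion of the eigenvalues.**

This step does not use admissibility. We state the result conditionally on $X_n$, because in Step 6 this point will be an atypical one.

**Proposition 8 (Expansion)** *Let $\lambda$ be a simple eigenvalue with unit eigenfunction $f$, and let $\mu_n$ be eigenvalues of $A_n$ with $\mu_n\to\lambda$ a.s. Let $\alpha_n$ be the maximum of $\langle v,f\rangle_n$ over the unit eigenvectors $v$ for $\mu_n$. For every $\varepsilon>0$ there are random variables $\Gamma_n=\Gamma_n(X_1,\dots,X_n)$ such that, almost surely,*
$$\alpha_n\sqrt n\,|\mu_n-P_n\psi_f|\le\Gamma_n\ \text{ for large }n,\qquad\limsup_nE[\Gamma_n^2\mid X_n]\le\varepsilon^2 .$$
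*In particular, $\alpha_n\sqrt n(\mu_n-P_n\psi_f)\to0$ in probability.*

*Proof.* The kernel $q(x,y):=s(x,y)(f(x)-f(y))-\lambda f(x)$ is square integrable and has mean zero in $y$. Moreover $R_nf(X_i)=\frac1n\sum_jq(X_i,X_j)$.

Take an orthonormal basis $g_1=f,g_2,\dots$ in $\mathcal G$ and put $\theta_k(y):=\int g_k(x)q(x,y)\,dP(x)$. These functions are centered and square integrable, and $\theta_1=\psi_f-\lambda$. Choose $J$ such that
$$t(x,y):=q(x,y)-\sum_{k\le J}g_k(x)\theta_k(y)$$
has norm $\|t\|\le\varepsilon/2$ in $L^2(P\otimes P)$. With $T_n(i):=\frac1n\sum_{j\ne i}t(X_i,X_j)$ we have
$$R_nf=\sum_{k\le J}(P_n\theta_k)\,g_k+T_n+\big(t(X_i,X_i)/n\big)_{i\le n}.$$
The last vector has norm $o(n^{-1/2})$ a.s., since $\max_{i\le n}|\theta_k(X_i)|=o(\sqrt n)$.

Take the inner product with a unit eigenvector $v_n$ attaining $\alpha_n$. The left side becomes $\alpha_n(\mu_n-\lambda)$, and the term $k=1$ becomes $\alpha_n(P_n\psi_f-\lambda)$. For $k\ge2$ we have $\langle g_k,v_n\rangle_n\to0$ a.s., because all weak limit points of $v_n$ are multiples of $f$. So for any fixed $\kappa>0$, the first assertion holds with
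$$\Gamma_n:=\sqrt n\,\|T_n\|_n+\kappa\Big(1+\sum_{k=2}^J\sqrt n\,|P_n\theta_k|\Big).$$
As $t$ has mean zero in $y$, the cross terms vanish when we compute second moments, and
$$E\big[n\|T_n\|_n^2\mid X_n\big]\le\|t\|^2+\frac{\|t(\cdot,X_n)\|^2+\|t(X_n,\cdot)\|^2}{n},\qquad E\big[n(P_n\theta_k)^2\mid X_n\big]\le\|\theta_k\|^2+\frac{\theta_k(X_n)^2}{n}.$$
Both fractions tend to zero a.s. The second assertion follows from Minkowski's inequality once $\kappa(1+\sum_{k=2}^J\|\theta_k\|)\le\varepsilon/2$.

Finally, the conditional Markov inequality and bounded convergence give $\limsup_n\Pr(\Gamma_n>\sqrt\varepsilon)\le\varepsilon$. This proves the last statement. □

**Step 5: Proof of Theorem 1.**

Under (C), the function $d-\lambda_k$ is admissible for every $k\le r$. Proposition 7 provides eigenvalues $\nu_{n,k}\to\lambda_k$ of $A_n$ which are eventually simple and whose eigenvectors satisfy (1). We have to show that these are the first $r$ eigenvalues.

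Let $a:=d-\lambda_r>0$. By (5) and $\nu_{n,r}-\lambda_r=o(\delta_n)$, for large $n$ every $\mu\le\nu_{n,r}$ satisfies $d_n-\mu\ge a/2$ on the sample. Suppose that for infinitely many $n$ the matrix $A_n$ has a further eigenvalue in $[0,\nu_{n,r}]$. Along a subsequence it converges to some $\lambda\le\lambda_r$. By Proposition 6, $\lambda=\lambda_k$ for some $k\le r$, and the corresponding unit eigenvectors approach $\pm f_k$. But they are orthogonal to the eigenvectors for $\nu_{n,k}$, which approach $f_k$. This is impossible, so eventually $\nu_{n,k}=\mu_{n,k}$ for all $k\le r$.

The statement on partitions follows from (1), since $1+|f_k|\le C|f_k-b|$ wherever $|f_k-b|\ge\varepsilon$. The limit distribution follows from Proposition 8, where now $\alpha_n\to1$, and the central limit theorem for $P_n\psi_{f_k}$. □

**Step 6: Proof of Theorem 2.**

Write $f=f_r$, $\psi=\psi_f$, and $\mu_n=\mu_{n,r}$. Since (C) fails, $\lambda_r\ge m$.

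For each $\varepsilon>0$ there are almost surely $r$ indices with $d(X_i)\le m+\varepsilon$. Apply the min-max principle to the vectors supported on these indices, and use (4). This gives $\limsup\mu_n\le m$. If $\lambda_r>m$, the inequality $\alpha_n|\mu_n-\lambda_r|\le\|R_nf\|_n$ now shows that $\alpha_n\to0$.

So let $\lambda_r=m$ and $P(d-m)^{-2}=\infty$, where $1/0=\infty$. If $r\ge2$, Theorem 1 applies to the first $r-1$ eigenvalues, which are below $m$.

We first check that $\mu_n\to m$. If a subsequence converged to some $\lambda<m$, we could apply Proposition 6 with a small rational constant $a>0$. The eigenvectors for $\mu_n$ would then approach $\pm f_k$ for some $k<r$, although they are orthogonal to $v_{n,k}$. Hence $\mu_n\to m$, and Proposition 8 is available.

*One point bounds the eigenvalue.* We use a variant of the minimum degree bound of Fiedler (1973). Let $e$ be a unit vector supported on the index $n$. Then $\|(A_n-d_n(X_n))e\|_n=\|S_ne\|_n\le n^{-1/2}$. So $A_n$ has an eigenvalue within $n^{-1/2}$ of $d_n(X_n)$. As $d_n(X_n)\ge m-o(1)$, this eigenvalue is eventually not among the first $r-1$. Thus, almost surely,
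$$\mu_n\le d_n(X_n)+n^{-1/2}\quad\text{for large }n. \tag{9}$$

*The bad events.* Let $\Phi$ be the standard normal distribution function and put $\beta:=\frac12\big(1-\Phi(3/\sqrt\eta)\big)$. Fix $0<\varepsilon<\beta$, take $\Gamma_n$ from Proposition 8, and define
$$E_n:=\{d(X_n)\le m+n^{-1/2}\},\qquad B_n:=\big\{\sqrt n\,(P_n-P)(\psi-s(X_n,\cdot))\ge3,\ \ \Gamma_n\le\sqrt\varepsilon\big\}.$$
For large $n$, on $E_n\cap B_n$, inequality (9) and $P\psi=m$ give
$$P_n\psi-\mu_n\ \ge\ (P_n-P)(\psi-s(X_n,\cdot))+m-d(X_n)-n^{-1/2}\ \ge\ n^{-1/2}.$$
Proposition 8 then forces $\alpha_n\le\sqrt\varepsilon$.

The events $E_n$ are independent, and $\sum_n\Pr(E_n)=\sum_nP\big((d-m)^{-2}\ge n\big)=\infty$. So almost surely infinitely many of them occur.

Given $X_n=x$ with $x$ as in (N), the variables $\psi(X_j)-s(x,X_j)$, $j<n$, are i.i.d. with variance at least $\eta$. They are dominated by the square integrable variables $|\psi(X_j)|+1$, so Lindeberg's theorem applies uniformly in $x$. The remaining term $j=n$ is $o(\sqrt n)$ a.s. Consequently, almost surely,
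$$\Pr(B_n\mid X_n)\ge2\beta-\varepsilon-o(1)\quad\text{along those }n\text{ for which }E_n\text{ occurs}.$$
Hence the events $E_n':=E_n\cap\{\Pr(B_n\mid X_n)\ge\beta\}$ also occur infinitely often a.s. Each $E'_n$ depends on $X_n$ only.

*Infinitely many bad events.* We use the argument of the Feller–Chung lemma (see Chow and Teicher, 1997). For $N\le n\le M$, let $F_n$ be the event that $n$ is the last index in $[N,M]$ for which $E'_n$ occurs. The event $F_n$ depends on $X_n,\dots,X_M$, and $B_n$ depends on $X_1,\dots,X_n$. Therefore $\Pr(B_n\cap F_n)\ge\beta\Pr(F_n)$. Summing over $n$,
$$\Pr\Big(\bigcup_{n=N}^M(E_n'\cap B_n)\Big)\ge\beta\,\Pr\Big(\bigcup_{n=N}^ME_n'\Big).$$
Letting $M\to\infty$ and then $N\to\infty$ gives $\Pr(\liminf\alpha_n\le\sqrt\varepsilon)\ge\beta$. Since $\alpha_n$ is a symmetric function of $X_1,\dots,X_n$, the Hewitt–Savage law shows that this probability is one. As $\varepsilon$ can be arbitrarily small, $\liminf\alpha_n=0$ a.s.

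*Gaussian similarities.* By scaling take $\sigma=1$. The variance in (N) is continuous in $x$. By compactness it suffices to show that it is positive at each minimizer $x_0$ of $d$ on the support of $P$.

Suppose it vanishes at $x_0$. Both $\psi$ and $s(x_0,\cdot)$ have mean $m$, so they agree a.e. Define the signed measure $\nu:=f^2P-\delta_{x_0}$ and the function $G(x):=\int s(x,y)\,d\nu(y)$. Then $G=fSf$ a.e. Multiplying by $d-m$ and using $(d-m)f=Sf$ gives
$$(d-m)\,G=(Sf)^2. \tag{10}$$
Both sides are real analytic on $\mathbb R^p$, and they agree on the support of $P$, which has interior points. So (10) holds on all of $\mathbb R^p$.

As $|x|\to\infty$, we have $d(x)-m\to-m\neq0$ and $|Sf(x)|\le e^{-|x|^2+C|x|}$. Hence
$$H(x):=e^{|x|^2}G(x)=\int e^{2x\cdot y-|y|^2}\,d\nu(y)=O\big(e^{-|x|^2/2}\big).$$
On each line through the origin, $H$ is the restriction of an entire function of exponential type. By the Paley–Wiener theorem, its Fourier transform along the line has compact support. By the decay of $H$, this transform is also entire, so it vanishes. Thus $H=0$.

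All moments of the compactly supported measure $e^{-|y|^2}\nu$ then vanish, so $\nu=0$. This means that $x_0$ is an atom of $P$ and that $f$ is a non-zero multiple of its indicator. But then $Sf$ has no zeros, contradicting (10) with $G=0$. □

**Step 7: Proof of Theorem 3.**

Put $h:=Sf=(d-\lambda)f$, which is not zero in $L^2(P)$. It suffices to find eigenvectors $u_n$ with eigenvalues $\mu_n\to\lambda$ and
$$\|S_nu_n-h\|_n\to0. \tag{11}$$
Indeed, $S_nu_n=(d_n-\mu_n)u_n$, so (4) and (11) give $\|(d_n-\mu_n)(u_n-f)\|_n\to0$. For each $\eta>0$, the vector $u_n-f$ therefore tends to zero in mean square on the points with $|d-\lambda|>\eta$. The fraction of the other points tends to $P(|d-\lambda|\le\eta)$, which is small for small $\eta$. This proves (2).

*Short spectral windows.* For an interval $W$, let $\Pi_W$ be the spectral projection of $A_n$ for $W$. For part 1 set $I:=\{\lambda\}$. We claim that, almost surely,
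$$\sup_W\|S_n\Pi_W-h\otimes\Pi_Wf\|_{HS}\to0, \tag{12}$$
where $W$ ranges over the intervals of length at most $2n^{-1/4}$ which meet $I$.

By compactness of $I$, it is enough to consider a subsequence of intervals $W_n$ shrinking to a point $\mu\in I$. Let $g_k:=\phi_k-\langle\phi_k,f\rangle f$. By Proposition 5, the weak limit points of $\Pi_{W_n}g_k$ lie in $\ker(U-\mu)\subset\mathbb Rf$. They are thus orthogonal to $g_k$, and
$$\|\Pi_{W_n}g_k\|_n^2=\langle\Pi_{W_n}g_k,g_k\rangle_n\to0 .$$
Put $h_J:=\sum_{k\le J}\tau_k\langle\phi_k,f\rangle\phi_k$. It follows that
$$\Big\|\sum_{k\le J}\tau_k\,\phi_k\otimes\Pi_{W_n}\phi_k-h_J\otimes\Pi_{W_n}f\Big\|_{HS}\to0 .$$
We also have $\|h-h_J\|\le\varepsilon_J$. Together with part 3 of Proposition 5, this bounds the upper limit in (12) by $2\varepsilon_J$ for every $J$, which proves the claim.

*Existence.* Let $W^0:=[\lambda-\frac12n^{-1/4},\lambda+\frac12n^{-1/4}]$. By (4),
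$$\|f-\Pi_{W^0}f\|_n\le2n^{1/4}\|R_nf\|_n\to0. \tag{13}$$
Evaluating (12) and (13) in an orthonormal eigenbasis $(v_j)$ gives
$$\sum_{j:\,\mu_{n,j}\in W^0}\|S_nv_j-\langle f,v_j\rangle_nh\|_n^2\to0,\qquad\sum_{j:\,\mu_{n,j}\in W^0}\langle f,v_j\rangle_n^2\to1 .$$
For some index $l=l_n$ in these sums with $\langle f,v_l\rangle_n\ne0$, the ratio of the two summands is at most the ratio of the two sums. Then $u_n:=v_l/\langle f,v_l\rangle_n$ satisfies (11). This proves part 1.

*Selection.* Let $w_j:=S_nv_j/\|S_nv_j\|_n$, so that $\sigma_j=\|\Pi_jS_nw_j\|_n$. Taking adjoints in (12), we find that uniformly over $\mu_{n,j}\in I$,
$$\sigma_j=|\langle h,w_j\rangle_n|\;\|\Pi_jf\|_n+o(1).$$
The two factors are at most $\|h\|+o(1)$ and $1+o(1)$, respectively. For $j=l_n$ both bounds are attained in the limit: the first by (11), and the second because the window of $\Pi_{l_n}$ contains $W^0$. Hence they are also attained for any maximizer $j=j_n$.

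By (13), $\|\Pi_{j_n}f\|_n\to1$ forces the window of $j_n$ to meet $W^0$, so $\mu_{n,j_n}\to\lambda$. From $|\langle h,w_{j_n}\rangle_n|\to\|h\|$ we see that $u_n:=\pm\|h\|\,v_{j_n}/\|S_nv_{j_n}\|_n$ satisfies (11) for suitable signs. □

**Examples.** We do not rescale $s$ here, as this affects none of the conclusions. Let $P$ be uniform on the unit ball of $\mathbb R^p$. For $0\le\tau\le\frac12$ put $a(x):=|x|^2-\tau$ and $\gamma:=P(ax_1^2)=\frac1{p+4}-\frac\tau{p+2}>0$. Consider the polynomial similarity function
$$s(x,y):=c+a(x)+a(y)+\gamma^{-1}a(x)a(y)\,x_1y_1,$$
with $c$ so large that $s\ge1$. With $\lambda:=c+Pa$ we have $d=\lambda+a$ and $Sx_1=ax_1$. So $f:=x_1/\|x_1\|$ is an eigenfunction whose eigenvalue $\lambda$ lies in the range of $d$. Its sign splits the ball into two halves.

*An eigenvalue at the minimal degree.* Let $\tau=0$, so that $\lambda=m$. For $g$ orthogonal to the constants, Cauchy–Schwarz gives
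$$0\le P(ag^2)-\gamma^{-1}\big(P(ax_1g)\big)^2=\langle g,(U-\lambda)g\rangle\le\|g\|^2 .$$
Equality on the left holds only for multiples of $x_1$. Hence the first two eigenvalues $0$ and $m$ are simple, and $U$ has no non-zero eigenvalue outside the range of $d$.

The only minimizer of $d$ is the origin, and $\psi_f-s(0,\cdot)=P(af^2)-af^2$ is not constant. So (N) holds. Condition (C) reads $\int|x|^{-4}dP<\infty$. Theorems 1 and 2 thus show that *the second eigenvector converges to $f$ almost surely if and only if $p\ge5$*, and in that case it converges uniformly on the sample. In particular, the absence of non-zero eigenvalues outside the range of $d$ does not by itself make the algorithm fail.

*An eigenvalue in the interior of the range.* Let $\tau>0$ and $|t|<\tau$. An eigenfunction $g$ for $\lambda+t$ is orthogonal to the constants, so $(a-t)g=Sg=c_1+c_2ax_1$ for some constants $c_1,c_2$. As $g$ is square integrable, the right side must vanish on the sphere $\{a=t\}$. This forces $c_1=c_2t=0$, so $t=0$ and $g$ is a multiple of $x_1$. Theorem 3 applies with $I=[\lambda-\tau/2,\lambda+\tau/2]$ and recovers the two half balls in every dimension.

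*The degenerate case.* Let $P$ be uniform on $[-2,-1]\cup[1,2]$, and let
$$s(x,y):=1+(|x|-1)(|y|-1)\,1\{xy>0\}.$$
Then $d=1+(|x|-1)/4$. On the orthogonal complement of the constants, $U$ is the identity plus the Laplacian of a graph whose two connected components are the two intervals. Almost surely the same holds for $A_n$, once both intervals contain sample points. So $\lambda_2=m=1$ is simple with $f_2=\operatorname{sgn}$, and the second sample eigenvector is the centered and normalized sign vector. It converges uniformly although (C) fails. Here $\psi_{f_2}=1=s(1,\cdot)$, which is the identity excluded by (N).

## 5 Conclusions

For simple first eigenvalues, almost sure convergence of the eigenvectors of the unnormalized Laplacian depends on how much probability mass has degree close to $\lambda_r$. It holds if $1/(d-\lambda_r)$ is positive and square integrable, and outside an explicit degenerate case it fails otherwise. A spectral gap is not required.

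When the condition fails, the eigenfunction can still be recovered from the graph Laplacian. Every simple eigenvalue $\lambda$ with $P(d=\lambda)=0$ has its partition reproduced by a single sample eigenvector, although the index of that eigenvector may change with the sample.

All three theorems start from an eigenfunction of the limit operator. They do not describe the partitions obtained from sample eigenvectors which correspond only to continuous spectrum. Nor do they make (C) testable on a finite sample, so the practical reasons for preferring the normalized Laplacian remain.
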